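# The Price of Migration: An Inverse-Square Law for Metropolis–Hastings Agents in Multi-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hua's MHNIW algorithm, Thompson sampling selects a leading arm, and agents move toward it by $S$ Metropolis–Hastings steps per round. An arm at distance $E$ from the leader has attraction $E^{-k}$. Agents pull arms while in transit, and we ask what these pulls cost. For positive scalar means we find the exact regret constant, which is given by an optimal stopping problem. With $K\ge S$ arms, its worst-case ratio to the optimal constant is infinite for $k<1$, of order $K^{2-k}$ for $1\le k\le2$, and of order $(K/S)^{(k-2)/(k-1)}$ for $k\ge2$. For fixed $S$, only the inverse square has a bounded price. In dimension two or more, the ratio has order $K(K/S^2)^{1-1/k}$ for $k\ge1$, so no exponent has a bounded price. A different attraction makes the algorithm asymptotically optimal in every dimension, even with one step per round.

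**Keywords:** Thompson Sampling, Metropolis–Hastings Sampling, Multi-Agent Bandits, Optimal Stopping, Asymptotic Optimality

## 1. Introduction

MHNIW [1] is a multi-agent algorithm for bandits with vector rewards, where the best arm has the mean of largest norm. Its distinctive feature is that agents do not go directly to the arm chosen by Thompson sampling. They approach it by a Metropolis chain, and they pull an arm in every round of the journey.

The analysis in [1] bounds the chance of pulling a bad arm by the chance that this arm looks best, so it leaves out the agents in transit. Their pulls turn out to be of the same order, $\log T$, as the whole regret. They need not be wasted, however, because they can replace exploration that would have been required later. When does migration pay for itself, and which attraction should the agents use?

We answer in three parts:

1. An exact formula for the number of pulls of each arm when the means are aligned (Theorem 2).
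2. Matching upper and lower bounds on the price of migration for every exponent and dimension (Theorem 3).
3. An attraction for which migration costs nothing to first order (Theorem 4).

## 2. Related works

The benchmark for logarithmic regret is due to Lai and Robbins [2] and Burnetas and Katehakis [3]. Honda and Takemura [4] proved that Thompson sampling attains it for scalar Gaussian arms of unknown variance, under suitable priors. Müller and Rojas [5] studied Thompson sampling for a norm objective in gain estimation. Fan and Glynn [6] proved a strong law for pull counts, and Han [7] gave a finer description of their dynamics. In these works the selected arm is the arm pulled. Our uniform integrability argument adapts [4] and Agrawal and Goyal [8].

Markov chains have been used to approximate posterior draws [9], but those chains run on parameters. Walks on the arms appear in recent work on bandits with restricted movement [10, 11], where an evolving graph dictates the available moves. We know of no earlier result on the regret constant of Metropolis moves between arms.

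Powers of the gap are familiar as sampling weights, in inverse-gap weighting [12] and, with exponent two, in Tsallis-INF [13]. Here the weights only guide a chain that is absorbed at the leader. Its transition probabilities are a version of the formulas of Liu [14] and Smith and Tierney [15], which we reprove in the form needed.

## 3. Problem formulation

There are $K\ge3$ arms and $n$ agents. Let $B=\{2,\dots,K\}$.

**Assumption 1.** *The arms give independent i.i.d. reward sequences in $\mathbb R^d$, with means $\mu_a$ and positive definite covariances $\Sigma_a$. Moreover $r:=\|\mu_1\|>\|\mu_b\|$ for all $b\in B$.*

**Definition 1.** Let $N_a(T)$ count the pulls of arm $a$ by all agents through round $T$. Put

$$\Delta_a=\|\mu_a-\mu_1\|,\qquad R(T)=\sum_{b\in B}\Delta_bN_b(T),$$

$$I_a(z)=\tfrac12\log\big(1+(z-\mu_a)^\top\Sigma_a^{-1}(z-\mu_a)\big),\qquad J_b=\min_{\|z\|\ge r}I_b(z),\qquad C^*=\sum_{b\in B}\frac{\Delta_b}{J_b}.$$

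The regret per agent is $R/n$. The quantity $I_a(z)$ is the least Kullback–Leibler divergence from $\mathcal N(\mu_a,\Sigma_a)$ to a Gaussian with mean $z$. The change-of-measure bound of [2, 3] therefore gives $\liminf \mathbb ER(T)/\log T\ge C^*$ on Gaussian instances, for any policy whose regret is subpolynomial on all of them.

**Assumption 2.** *The minimum defining $J_b$ is attained at a unique point $z_b$.*

For isotropic noise and $\mu_b\ne0$, this holds with $z_b=r\mu_b/\|\mu_b\|$. We call an instance **aligned** if $z_b=\mu_1$ for all $b$. Examples are positive scalar means, and means on a common ray with isotropic noise.

**Definition 2 (MHNIW).** Fix $k>0$, $S\ge1$ and a proper Normal-Inverse-Wishart prior $(\mu_0,\kappa_0,\Psi_0,\nu_0)$. Initially every arm is pulled once, and every agent pulls a random arm. Each round then has three stages.

1. Draw $\theta_a$ from the posterior of each mean. The **leader** is $\ell=\arg\max_a\|\theta_a\|$, and arm $a$ has attraction $A_a=\|\theta_a-\theta_\ell\|^{-k}$.
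2. Each agent makes $S$ steps. From arm $a$ it proposes a uniform arm $j$, and accepts with probability $\min(1,A_j/A_a)$. The leader is always accepted and never left.
3. Each agent pulls its current arm, and the posteriors are updated.

In [1], $S=\lceil\log n\rceil$. We use the conjugate update, treating the division of the scatter matrix by the sample size in [1, (41)] as a misprint.

**Definition 3.** Let $M_1$ be the one-step kernel with leader $1$ and attractions $w_a=\Delta_a^{-k}$. For $b\in B$, let $M_b$ be the kernel with leader $b$ and attractions $\|\mu_a-z_b\|^{-k}\in(0,\infty]$ for $a\ne b$. Define matrices indexed by $B$:

$$P=M_1^S|_B,\qquad G=(I-P)^{-1},\qquad O_{bj}=M_b^S(1,j),\qquad W=nOG.$$

Thus $O$ describes the outward trip when $b$ leads for one round, and $G$ counts the pulls on the way back.

A given arm is proposed during $S$ steps with probability $1/L$, where $L=(1-(1-1/K)^S)^{-1}$. This and detailed balance give

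$$w_aG_{aj}=w_jG_{ja},\qquad \sum_jG_{aj}=L,\qquad O_{bj}\le O_{bb}=1/L,\qquad W_{bb}\ge n/L. \tag{1}$$

For $S\le K$ we have $K/S\le L\le\min(K,2K/S)$.

**Definition 4.** The **price of migration** is

$$\mathrm{Price}_d(K,S,k)=\sup\ \limsup_{T\to\infty}\frac{\mathbb ER(T)}{C^*\log T}.$$

The supremum is over Gaussian instances in $\mathbb R^d$ with a common covariance $\sigma^2I$, means with positive entries, and gaps $\Delta_b\le\sigma$. The algorithm does not know the covariance.

## 4. Methodology

### 4.1. Reward approximation

#### 4.1.1. Overview

A suboptimal arm rarely leads. When it does, the posterior draws have an almost deterministic shape. This lets us express all pulls through the matrix $W$.

#### 4.1.2. Basis

**Lemma 1.** *Fix reward sequences whose sample means and covariances converge to $\mu_a$ and $\Sigma_a$. Let all counts tend to infinity, with $N_b=o(N_1)$ for $b\in B$. Then $b$ leads with probability*

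$$q_b=\exp\big(-(J_b+o(1))N_b\big). \tag{2}$$

*Conditionally on any given leader $\ell$, the one-step kernel converges in probability to $M_\ell$.*

*Proof.* After $m$ samples, let $\hat\mu_m,\kappa_m,\Psi_m$ be the posterior parameters of arm $a$. The density of $\theta_a$ is proportional to $e^{-(m+\nu_0+1)I_{a,m}}$, where

$$I_{a,m}(z)=\tfrac12\log\big(1+\kappa_m(z-\hat\mu_m)^\top\Psi_m^{-1}(z-\hat\mu_m)\big).$$

Since $\hat\mu_m\to\mu_a$ and $\Psi_m/\kappa_m\to\Sigma_a$, we have $I_{a,m}\to I_a$ uniformly on $\mathbb R^d$. Also $e^{-(\nu_0+1)I_a}$ is integrable, because $\nu_0>d-1$. Laplace's method gives

$$\mathbb P(\theta_a\in F)\le\exp\big(-m(\inf_FI_a+o(1))\big) \tag{3}$$

for closed $F$, with equality when $F=\{\|z\|\ge\rho\}$.

Let $\mathcal E=\{\|\theta_b\|>\|\theta_1\|\}$. By (3), the event $\|\theta_1-\mu_1\|\ge\epsilon$ has probability at most $e^{-cN_1}$. This is negligible compared with every exponential in $N_b$. The function $\rho\mapsto\min_{\|z\|\ge\rho}I_b(z)$ is continuous and strictly increasing near $r$. Taking $\rho=r\pm\epsilon$ and letting $\epsilon\downarrow0$ gives $\mathbb P(\mathcal E)=e^{-(J_b+o(1))N_b}$.

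The same estimates show that, given $\mathcal E$, we have $\theta_1\to\mu_1$ and $\|\theta_b\|\to r$ in probability. Assumption 2 and (3) then give $\theta_b\to z_b$. The other draws are independent of $\mathcal E$ and converge to their means. So $b$ leads with conditional probability tending to one, and both claims follow for $b$. Finally, arm $1$ leads with probability tending to one, and then every draw converges to its mean. ∎

#### 4.1.3. Main part

Let $X_b(T)$ count the rounds through $T$ in which $b$ leads. We regard $X$ and $N$ as row vectors indexed by $B$.

**Theorem 1.** *For all $k>0$, $n$ and $S$, the following hold almost surely.*

*(a) $N(T)=X(T)W+o(\log T)$.*

*(b) $N_b(T)\ge(1-o(1))\log T/J_b$, with asymptotic equality along the rounds in which $b$ leads.*

*(c) $W_{bb}X_b(T)\le(1+o(1))\log T/J_b$.*

*For Gaussian rewards, $R(T)/\log T$, $T\ge2$, is uniformly integrable.*

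The proof is in the Appendix. By the last assertion and Fatou's lemma, almost sure asymptotic bounds on $R(T)/\log T$ also hold in expectation for Gaussian rewards.

### 4.2. Agent strategy

#### 4.2.1. Overview

By Theorem 1(b), an arm stops leading if passing agents sample it more than enough. The resulting balance is an optimal stopping problem. To estimate its value we first compute $G$.

#### 4.2.2. Basis

For $v>0$ define

$$h(v)=\frac1K\sum_{j\in B}\Big(1-\frac{w_j}v\Big)_+,\qquad \phi(v)=Kv(1-h(v))=v+\sum_{j\in B}\min(v,w_j),$$

$$D(v)=\frac1{1-h(v)^S},\qquad \gamma(v)=\int_v^\infty\frac{S\,h(u)^{S-1}}{(1-h(u)^S)^2}\,\frac{du}{Ku^2}.$$

The function $D$ is nondecreasing and $\gamma$ is nonincreasing.

**Lemma 2.** *We have*

$$G_{ja}=\mathbf 1_{\{a=j\}}D(w_a)+w_a\gamma(\max(w_a,w_j)), \tag{4}$$

$$D(v)\le1+\frac{Kv}{S\phi(v)},\qquad \gamma(v)\le\frac KS\int_v^\infty\frac{du}{\phi(u)^2}\le\frac K{S\phi(v)}, \tag{5}$$

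$$\sum_{j:\,w_j<v}w_j\big(\gamma(w_j)-\gamma(v)\big)=D(v)-1. \tag{6}$$

*Proof.* Put $g_s(v)=\int_v^\infty s\,h(u)^{s-1}\,du/(Ku^2)$. We claim, as in [14, 15], that for $j,a\in B$,

$$M_1^s(j,a)=\mathbf 1_{\{a=j\}}h(w_a)^s+w_a\,g_s(\max(w_a,w_j)).$$

For $s=1$ this is the definition of $M_1$. For the induction step, detailed balance lets us assume $v:=w_j\ge w_a$. Multiply by $M_1$ on the right, remove the term $\mathbf 1_{\{a=j\}}h(w_a)^{s+1}$, and divide by $w_a$. What remains is

$$\frac{h(v)^s}{Kv}+\frac1K\sum_{i\in B}g_s(\max(v,w_i)).$$

As a function of $v$, this is continuous and vanishes at infinity. Away from the weights, $h+vh'=\#\{i:w_i<v\}/K$, so its derivative is $-(s+1)h^s/(Kv^2)$. It therefore equals $g_{s+1}(v)$. Summing over multiples of $S$ proves (4).

For (5), use $1-h^S\ge1-e^{-S(1-h)}$, the arithmetic–geometric mean inequality $1-h^S\ge S(1-h)h^{(S-1)/2}$, and $\phi'\ge1$. For (6), integrate the identity $D'(u)=-\gamma'(u)\sum_{w_j<u}w_j$ over $(0,v)$. ∎

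#### 4.2.3. Main part

Let $(Z_i)$ be the Markov chain with kernel $M_1^S$, which is absorbed at arm $1$. Define

$$f(1)=0,\qquad f(a)=\frac1{w_aJ_a}\ \ (a\in B),\qquad V(a)=\sup_\tau\mathbb E_af(Z_\tau),$$

where $\tau$ ranges over stopping times. On $B$, the value $V$ satisfies Bellman's equation $V=\max(f,PV)$.

**Theorem 2.** *On an aligned instance, almost surely,*

$$\frac{N_a(T)}{\log T}\to y_a:=w_aV(a)\quad(a\in B),\qquad \frac{R(T)}{\log T}\to\sum_{a\in B}\Delta_ay_a.$$

*The regret constant equals $C^*$ if and only if $Pf\le f$.*

*Proof.* Put $x_a=w_a(V-PV)(a)\ge0$. By (1), $xG=y$. By Bellman's equation, $y_a\ge1/J_a$, with equality whenever $x_a>0$.

The matrix $\Gamma_{ba}=G_{ba}/w_a$ is symmetric and positive definite. Indeed, its inverse is $\mathrm{diag}(w)(I-P)$, and $P$ is self-adjoint in $\ell^2(w)$ with spectral radius below one.

Alignment means that, under $M_b$, an agent at arm $1$ moves only when it proposes $b$. Hence $O=I/L$. Set $e_t=(n/L)X(t)-x\log t$ and $\Phi_t=e_t\Gamma e_t^\top$. Theorem 1(a) gives

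$$(e_t\Gamma)_a=\frac{N_a(t)-y_a\log t}{w_a}+o(\log t).$$

By Theorem 1(b), this is at most $o(\log t)$ if $a$ leads in round $t$, and at least $-o(\log t)$ if $x_a>0$. Writing $\ell_t$ for the leader, we get

$$\Phi_t-\Phi_{t-1}\le2e_t\Gamma(e_t-e_{t-1})^\top\le o(\log t)\Big(\mathbf 1_{\{\ell_t\ne1\}}+\log\frac t{t-1}\Big).$$

Summing and using Theorem 1(c) gives $\Phi_T=o(\log^2T)$. So $e_T=o(\log T)$, which proves the limits. The constant equals $C^*$ exactly when $V=f$, that is, when $Pf\le f$. ∎

**Theorem 3.** *Let $1\le S\le K$. For $0<k<1$, the price is infinite in every dimension. For $k\ge1$, up to factors depending only on $k$,*

$$\mathrm{Price}_1(K,S,k)\asymp\begin{cases}K^{2-k},&1\le k\le2,\\ (K/S)^{(k-2)/(k-1)},&k\ge2,\end{cases}$$

$$\mathrm{Price}_d(K,S,k)\asymp K\,(K/S^2)^{1-1/k}\qquad\text{for every }d\ge2.$$

We prove the upper bounds here and the lower bounds in Section 5. In both places, $c$ and $C$ denote positive constants depending only on $k$.

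*Proof of the upper bound for $d=1$.* For $\Delta_a\le\sigma$, the number $\Delta_a^2/(2\sigma^2J_a)$ lies in $[1,1/\log2]$. The value $V$ is monotone and homogeneous in $f$. At the cost of a bounded factor in the price, we may therefore take

$$1/J_a=\Delta_a^{-2},\qquad f(a)=\Delta_a^{k-2},\qquad C^*=\sum_a\Delta_a^{-1}. \tag{7}$$

With $x$ as in Theorem 2, the regret constant is $\sum_{b,a}x_bG_{ba}\Delta_a$. Only indices $b$ with $x_b>0$ matter. For any nonempty set $U$ of such indices,

$$\sum_{b\in U}x_bG_{ba}\le w_a\max_{b\in U}f(b). \tag{8}$$

To see this, divide the left side by $w_a$ to obtain $\sum_{b\in U}G_{ab}x_b/w_b$. By the strong Markov property at the first visit to $U$, this function of $a$ attains its maximum in $U$. There it is at most $V=f$.

*Case $k\ge2$.* Let $\eta=L^{-1/(k-1)}$. For each $a$, apply (8) to the indices $b$ with $\Delta_b\le\Delta_a/\eta$. These pairs contribute at most $\eta^{2-k}C^*$. The remaining pairs have $\Delta_a<\eta\Delta_b$. Since $x_b\le y_b=\Delta_b^{-2}$ and the rows of $G$ sum to $L$, they contribute at most $\eta LC^*$. The total is at most $2L^{(k-2)/(k-1)}C^*$.

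*Case $1\le k\le2$.* By (8), the pairs with $\Delta_b\ge\Delta_a/K$ contribute at most $K^{2-k}C^*$. For any other pair, (8) with $U=\{b\}$ gives

$$x_bG_{ba}\Delta_a\le\Delta_b^{-1}(\Delta_b/\Delta_a)^{k-1}\le K^{1-k}\Delta_b^{-1}.$$

These pairs also contribute at most $K^{2-k}C^*$. ∎

*Proof of the upper bound for $d\ge2$.* Let $\eta=(K/L^2)^{1/k}$. The claimed order is $\eta L^2=K\eta^{1-k}$. By Theorem 1(a) and (c), it suffices to prove, for each $b$, that

$$\sum_aW_{ba}\Delta_a\le C\eta L^2\,W_{bb}\Delta_b. \tag{9}$$

Rescale so that $\Delta_b=w_b=1$. Write $o_j=O_{bj}$ and $\Omega=W_{bb}/n$. By (4),

$$W_{ba}/n=o_aD(w_a)+w_a\sum_jo_j\gamma(\max(w_a,w_j)). \tag{10}$$

In particular, $\Omega\ge D(1)/L\ge1/L$.

We first show that $o_j\le4^kw_j/L$. For $\Delta_j\le4$ this follows from (1). Suppose $\Delta_j>4$. We have $\|\mu_1-z_b\|\le\Delta_b+r-\|\mu_b\|\le2$, so $\|\mu_j-z_b\|\ge\Delta_j/2$. Detailed balance for $M_b$ gives

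$$o_j=\frac{\|\mu_1-z_b\|^k}{\|\mu_j-z_b\|^k}\,M_b^S(j,1)\le\frac{4^kw_j}L.$$

It now follows from (6) that the sum in (10) is at most

$$\sum_jo_j\gamma(w_j)\le\Omega+\frac{4^k}L\sum_{w_j<1}w_j\big(\gamma(w_j)-\gamma(1)\big)\le(1+4^k)\Omega.$$

We split $\sum_aW_{ba}\Delta_a/n$ into four parts.

- The arms with $\Delta_a<\eta$ contribute at most $\eta L\le\eta L^2\Omega$, because $\sum_aW_{ba}/n\le L$.
- For each arm with $\Delta_a\ge\eta$, the second term of (10) contributes at most $C\Delta_a^{1-k}\Omega\le C\eta^{1-k}\Omega$.
- If also $\Delta_a>1$, the first term obeys the same bound, because $o_aD(w_a)\le4^kw_aD(1)/L$.
- There remain the first terms with $\eta\le\Delta_a\le1$. Suppose $m_i$ arms have gaps in $(2^{-i-1},2^{-i}]$. Each of them has $\phi(w_a)\ge2^{-k}m_iw_a$, so by (5) their values $D(w_a)$ sum to at most $CK$. Using $o_a\le1/L$ and summing over $i\ge0$ gives at most $CK/L\le CK\eta^{1-k}\Omega$.

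Together these prove (9). ∎

### 4.3. Algorithm

#### 4.3.1. Overview

Theorem 2 shows that migration is free when $f$ is constant, that is, when attraction is proportional to $1/J_a$. The agents can estimate this quantity. Doing so also removes the need for alignment.

#### 4.3.2. Main part

**Algorithm 1.** Run MHNIW with attraction $A_a=1/\widehat J_a$, where $\Psi_a$ is the current posterior scale matrix of arm $a$ and

$$\widehat J_a=\min_{\|z\|\ge\|\theta_\ell\|}\tfrac12\log\big(1+N_a(z-\theta_a)^\top\Psi_a^{-1}(z-\theta_a)\big).$$

**Theorem 4.** *(a) Under Assumption 1 alone, for all $d,K,n,S$, Algorithm 1 satisfies $N_b(T)/\log T\to1/J_b$ almost surely. For Gaussian rewards, $\mathbb ER(T)/\log T\to C^*$.*

*(b) Fix $d=1$, $S$ and $\sigma$. Run MHNIW with $E^{-k}$ replaced by any continuous positive function $A(E)$ with $A(0+)=\infty$. The supremum of the price over all $K$ is exactly*

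$$\frac{\sup_{0<E\le\sigma}A(E)\log(1+E^2/\sigma^2)}{\inf_{0<E\le\sigma}A(E)\log(1+E^2/\sigma^2)}.$$

*In particular, it is finite if and only if $A(E)\asymp E^{-2}$ on $(0,\sigma]$.*

*Proof.* (a) The proof of Lemma 1 shows, without Assumption 2, that given any leader $\ell$ we have $\|\theta_\ell\|\to r$ and $\theta_a\to\mu_a$ for $a\ne\ell$. Hence $\widehat J_1\to0$, and $\widehat J_a\to J_a$ for $a\in B\setminus\{\ell\}$. The limiting kernels therefore have $w_a=1/J_a$ and $O=I/L$. The proofs of Theorems 1 and 2 use the attraction only through these limits and absorption at the leader. They apply with $f\equiv1$ on $B$, and give $V\equiv1$.

(b) For the same reason, Theorem 2 holds with $w_a=A(\Delta_a)$. Write $f(E)=2/(A(E)\log(1+E^2/\sigma^2))$ for the payoff at gap $E$. Since $V\le\sup f$, the price is at most $\sup f/\inf f$.

Conversely, take $m$ arms with gap $E$ and $m^2$ arms with gap $E'$. From any suboptimal arm, a block of $S$ steps ends at gap $E$ with probability at least

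$$(1-1/K)^{S-1}\,\frac mK\,\min\big(1,A(E)/A(E')\big).$$

It ends at arm $1$ with probability at most $S/K$. As $m\to\infty$, the chain therefore visits gap $E$ before absorption with probability tending to one. Thus $V\ge(1-o(1))f(E)$ on $B$. The arms with gap $E'$ dominate $C^*$, so the price is at least $(1-o(1))f(E)/f(E')$. ∎

## 5. Worst-case instances

### 5.1. Overview

Three families of instances give the lower bounds in Theorem 3. The first two are aligned and can be placed on a ray in any dimension. For them we use the normalization (7).

### 5.2. Weak attraction: $k\le2$

Take one arm with gap $\delta$, where $\delta^k\le1/K$, and $K-2$ arms with gap $1$. Let $s\in[K,2K]$ be a multiple of $S$. Implement each acceptance decision by an independent uniform variable. Consider the event that, during $s$ steps:

- arm $1$ is never proposed;
- the arm with gap $\delta$ is proposed at least once;
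- all the uniform variables exceed $\delta^k$.

Its probability is at least $(1-1/K)^{4K}(1-e^{-1})\ge c$. On this event the chain reaches the arm with gap $\delta$ and is still there at step $s$. Thus $V\ge c\delta^{k-2}$ on $B$, and

$$\mathrm{Price}_d\ge c\,\frac{(K-2)\delta^{k-2}}{K+1/\delta}.$$

For $k<1$, let $\delta\downarrow0$ to get infinity. For $1\le k\le2$, take $\delta=1/K$ to get $cK^{2-k}$. ∎

### 5.3. Strong attraction: $k>2$

The price is always at least one, so assume $K\ge4$. Put $m=\lfloor(K-1)/3\rfloor$ and $\delta=L^{-1/(k-1)}$, and fix $\alpha\in(2/k,1)$. Take:

- $\lceil m\delta\rceil$ arms with gap $\delta$;
- $m$ arms with gaps $\max(\delta,(i/m)^\alpha)$, for $1\le i\le m$;
- a set $F$ consisting of the remaining suboptimal arms, each with gap $1$.

Then $|F|\ge m$, and $C^*\le m+1/\delta+m/(1-\alpha)+K\le CK$.

For $1\le v\le\delta^{-k}$, at least $\lfloor mv^{-1/(k\alpha)}\rfloor$ arms have weight at least $v$. Hence $\phi(v)\ge mv^\beta$, where $\beta=1-1/(k\alpha)>1/2$. Also $\phi(\delta^{-k})\ge m\delta^{1-k}=mL$. By (5),

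$$\gamma(1)\le\frac KS\Big(\frac1{(2\beta-1)m^2}+\frac1{mL}\Big)\le\frac CK.$$

All weights are at least one, so $D(1)=1$. By (4), a chain started in $F$ makes $1+|F|\gamma(1)\le C$ visits to $F$ on average. Since $f=1$ on $F$,

$$V(a)\ge\mathbb P_a(Z\text{ visits }F)\ge c\sum_{j\in F}G_{aj}.$$

Every gap is at least $\delta$, so (1) gives

$$\sum_a\Delta_aw_aV(a)\ge c\delta\sum_{j\in F}\sum_aG_{ja}=c\delta|F|L.$$

Dividing by $C^*$ gives a price of at least $c\delta L=cL^{(k-2)/(k-1)}$. ∎

### 5.4. A second dimension: $k\ge1$

Put $w=L^2/K$ and $\eta=w^{-1/k}$. Fix $\sigma=\max(1,\eta)$, and take $\mu_1$ with sufficiently large positive entries. Place $K-2$ arms at $(1-\eta/r)\mu_1$. Place the last arm $b$ at distance $1$ from $\mu_1$, and let $\|\mu_b\|\uparrow r$. This is possible because $d\ge2$.

In this limit $J_b\to0$, while the other $J_j$ stay fixed. By Theorem 1(c) and (1), rounds led by $j\ne b$ contribute at most $(L^2/J_j+o(1))\log T$ to $(XW)_b$. Theorem 1(a) and (b) then give $\liminf_T W_{bb}X_b(T)/\log T\ge1/J_b-O(1)$. Also $C^*=1/J_b+O(1)$. Consequently

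$$\mathrm{Price}_d\ge\liminf_{\|\mu_b\|\uparrow r}\ \eta\sum_{a\ne b}W_{ba}/W_{bb}. \tag{11}$$

*The denominator.* We have $\phi(\max(1,w))\ge(K-2)w\ge L^2/3$. So (4) and (5) give $G_{jb}\le3/L$ for $j\ne b$. If $w<1$, they also give $G_{bb}=D(1)+\gamma(1)\le7$. If $w\ge1$, then $D(1)=1$ and $\phi(v)\ge(K-1)v$ on $[1,w]$, so $G_{bb}\le1+K/(K-1)^2+3/L\le7$. In both cases $W_{bb}/n\le10/L$.

*The numerator.* Let $p=\sum_{j\ne b}O_{bj}$. We have $\|\mu_1-z_b\|\to1$ and $\|\mu_j-z_b\|\le1+\eta+o(1)$. Eventually, therefore, $M_b$ accepts a move from $1$ to $j$ with probability at least $3^{-k}\min(1,w)$. Requiring all $S$ proposals to avoid arms $1$ and $b$ gives

$$p\ge(1-2/K)^S\Big(1-\big(1-3^{-k}\min(1,w)\big)^S\Big)\ge c,$$

because $S\le K$ and $Sw\ge L\ge1$. Using $G_{jj}\ge1$ and the row sums of $G$,

$$\sum_{a\ne b}W_{ba}/n\ge\max(p,\ pL-10/L)\ge cL.$$

By (11), the price is at least $c\eta L^2$. This completes the proof of Theorem 3. ∎

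## 6. Results and discussion

### 6.1. Statement

For fixed $S$, as when [1] is run with a fixed number of agents, the price has the following orders.

| | $k<1$ | $k=1$ | $k=3/2$ | $k=2$ | $k=3$ | Algorithm 1 |
|---|---|---|---|---|---|---|
| $d=1$ | $\infty$ | $K$ | $K^{1/2}$ | $1$ | $K^{1/2}$ | exactly $1$ |
| $d\ge2$ | $\infty$ | $K$ | $K^{4/3}$ | $K^{3/2}$ | $K^{5/3}$ | exactly $1$ |

### 6.2. Comparison

Weak attraction sends agents from a nearly optimal arm to much worse arms. Strong attraction holds returning agents on nearly optimal arms that already have enough samples. In one dimension the inverse square avoids both effects. With a common variance $\sigma^2$, the bound $V\le\max f$ puts its regret constant within a factor $1+\max_b\Delta_b^2/(2\sigma^2)$ of optimal.

In higher dimensions an arm can be far from the best arm and still have almost the same norm. Distance then no longer measures how many samples the arm needs. When $S^2\le K$, the best order of the price is $K$, attained at $k=1$.

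Theorem 3 of [1] states a regret bound of order $d\log T\sum_b1/\Delta_b$. On our scalar class, with $n$ and $\sigma$ fixed, this holds asymptotically with a constant independent of $K$ and the gaps exactly when $k=2$. That paper also asks whether $0<k<1$ can be used. The regret is then still logarithmic, but its ratio to the optimum is unbounded even with three arms.

## 7. Conclusion

### 7.1. Main part

The pulls made in transit can change the regret constant of MHNIW by a polynomial factor in the number of arms. For positive scalar means, only attractions comparable to the inverse square keep this factor bounded. For vector means, no power of the distance does. The attraction $1/\widehat J_a$ removes the first-order cost in both settings.

### 7.2. Future work

Our results let $T\to\infty$ on each fixed instance. Two questions remain:

1. How large must $T$ be, in terms of $K$, $n$ and $d$, before these constants describe the regret?
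2. What is the price when proposals follow a sparse graph on the arms?

## Appendix

### A. Overview

We prove Theorem 1. Let $Y_t$ be the row vector of pulls of the arms in $B$ during round $t$, and let $|\cdot|$ denote the $\ell^1$ norm. Call round $t$ *busy* if $Y_{t-1}\ne0$ or $\ell_t\ne1$. In every other round $Y_t=0$. At most $|N(T)|+|X(T)|+1$ rounds through $T$ are busy.

Conditional probabilities below are taken given the reward sequences and the past. The leader is pulled with probability at least $1/K$, and

$$\mathbb E\big[\,|Y_t|\ \big|\ \text{past},\ell_t\big]\le(1-1/L)|Y_{t-1}|+n\mathbf 1_{\{\ell_t\ne1\}}. \tag{12}$$

We use Lévy's conditional Borel–Cantelli lemma. It says that, almost surely, adapted events occur finitely often if their conditional probabilities have a finite sum. Otherwise their count is asymptotic to that sum.

### B. Lemmas

**Lemma 3.** *Almost surely, all counts tend to infinity, $|N(T)|=o(T)$, and $N(T)=X(T)W+o(|X(T)|)$.*

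*Proof.* By (3), the posteriors of each arm form a tight family. Each has unbounded support. An arm whose count stayed fixed would therefore lead, and be pulled, with probability bounded away from zero in every round. So all counts diverge, and $\mathbb P(\ell_t\ne1\mid\text{past})\to0$. Summing (12) and applying the strong law for bounded martingale differences gives $|N(T)|=o(T)$. Lemma 1 now applies.

Let $O_b$ be row $b$ of $O$, and put

$$\varepsilon_t=Y_t-Y_{t-1}P-n\sum_{b\in B}\mathbf 1_{\{\ell_t=b\}}O_b.$$

These vectors are bounded and vanish outside busy rounds. Let $\mathcal G_t$ consist of the past, together with $\ell_t$ when $Y_{t-1}=0$. Whether round $t$ is busy is $\mathcal G_t$-measurable.

Lemma 1 gives $\mathbb E[\varepsilon_t\mid\mathcal G_t]\to0$. Indeed, if $Y_{t-1}=0$, all agents start at arm $1$ and the kernel approaches $M_{\ell_t}$. If $Y_{t-1}\ne0$, arm $1$ leads with probability tending to one and the kernel approaches $M_1$.

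By the martingale strong law, $\sum_{t\le T}\varepsilon_t$ is negligible compared with the number of busy rounds. Hence

$$N(T)(I-P)=nX(T)O+o(|N(T)|+|X(T)|).$$

Multiplying by $G$ gives first $|N|=O(|X|)$, and then the claim. ∎

**Lemma 4.** *Suppose the rewards are Gaussian, and fix $\rho$ with $\max_{b\in B}\|\mu_b\|<\rho<r$. Let $p_{a,m}$ be the posterior probability of $\|\theta_a\|>\rho$ after $m$ samples. There are $c,C>0$ such that, outside an event of probability $Ce^{-cm}$, we have $p_{b,m}\le e^{-cm}$ for $b\in B$ and $1-p_{1,m}\le e^{-cm}$. Moreover,*

$$\sum_m\mathbb E\,\frac{1-p_{1,m}}{p_{1,m}}<\infty.$$

*Proof.* For large $m$, the Laplace estimate behind (3) gives the exponential bounds whenever $\hat\mu_m$ and $\Psi_m/\kappa_m$ lie in small fixed neighbourhoods of their limits. For Gaussian samples, this condition fails with exponentially small probability.

For the sum, project the rewards of arm $1$ on $u=\mu_1/r$. The projections are $\mathcal N(r,s^2)$ for some $s>0$. Their average $\bar\xi$ and their centred sum of squares $Q\sim s^2\chi^2_{m-1}$ are independent.

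The posterior of $u^\top\theta_1$ is the law of $u^\top\hat\mu_m+(u^\top\Psi_mu/\kappa_m)^{1/2}\zeta$. Here $\zeta$ has density proportional to $(1+z^2)^{-(\nu+1)/2}$, with $\nu=m+\nu_0-d+1$. Multiplying this density by $z/\sqrt{1+z^2}\le1$ and integrating gives

$$\mathbb P(\zeta>x)\ge\frac cm(1+x^2)^{-\nu/2}\qquad(x\ge0).$$

When $u^\top\hat\mu_m\ge\rho$, we have $p_{1,m}\ge1/2$, and the first assertion makes the contribution summable. Otherwise $\bar\xi<\rho_m$, where $\rho_m=(\kappa_m\rho-\kappa_0u^\top\mu_0)/m\to\rho$. Put $H=m(\bar\xi-\rho_m)^2$ and $\psi=u^\top\Psi_0u>0$. Since $u^\top\Psi_mu\ge\psi+Q$,

$$\frac1{p_{1,m}}\le Cm\Big(1+\frac H{\psi+Q}\Big)^{\nu/2}.$$

This has finite expectation for every $m$. For $m\ge2$ it is at most

$$Cm\Big(1+\frac HQ\Big)^{(m-2)/2}\Big(1+\frac{H+Q}\psi\Big)^{(\nu_0-d+3)/2}. \tag{13}$$

For large $m$, on $\{\bar\xi<\rho_m\}$, the density of $\bar\xi$ is at most $e^{-m(r-\rho_m)^2/(2s^2)}$ times its density under mean $\rho_m$. Under that mean, $Q/(H+Q)$ is $\mathrm{Beta}(\frac{m-1}2,\frac12)$ and is independent of $H+Q\sim s^2\chi^2_m$. The first random factor in (13) then has mean $O(\sqrt m)$, and the second has mean polynomial in $m$. So this contribution is also summable. ∎

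### C. Regret analysis

*Proof of Theorem 1.* Fix $\epsilon\in(0,1)$. For large $t$, if $J_bN_b(t-1)>(1+\epsilon)\log t$, then (2) gives $q_b\le t^{-1-\epsilon/2}$. Thus $b$ leads in only finitely many such rounds.

Suppose next that $J_bN_b(T)\le(1-\epsilon)\log T$ for arbitrarily large $T$. For these $T$, (2) gives $q_b\ge T^{-1+\epsilon/2}$ in every round between some fixed time and $T$. Lévy's lemma then gives $N_b(T)\ge cT^{\epsilon/2}$, a contradiction. Since a round adds at most $n$ pulls, (b) follows.

Apply Lemma 3 and (b) at the last round through $T$ in which $b$ leads. This gives

$$W_{bb}X_b(T)\le(1+o(1))\log T/J_b+o(|X(T)|).$$

Summing over $b$ shows that $|X(T)|=O(\log T)$. Statements (a) and (c) follow.

Now let the rewards be Gaussian. Given the reward sequences, an arm leads on average at most $K$ times while its count has any one value. Take $\rho$ and $c$ from Lemma 4. Each round counted by $|X(T)|$ is of one of three types.

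1. *Arm $b$ leads with $N_b\le c^{-1}\log T$.* The number of these rounds is dominated by a sum of $O(\log T)$ geometric variables of mean $K$. Its second moment is $O(\log^2T)$.
2. *Arm $b$ leads with $\|\theta_b\|>\rho$ and $N_b>c^{-1}\log T$.* For each $b$, Lemma 4 bounds the expected number by $T\cdot T^{-1}+K\sum_mCe^{-cm}=O(1)$.
3. *Every draw has norm at most $\rho$.* When $N_1=m$, this has probability at most $(1-p_{1,m})/p_{1,m}$ times the probability that arm $1$ leads. Lemma 4 makes the expected number $O(1)$.

Hence $|X(T)|/\log T$ is uniformly integrable.

Finally, summing (12) gives $|N(T)|\le L(n|X(T)|+\Xi_T)+O(1)$. Here $\Xi$ is a mean-zero martingale whose increments are bounded and vanish outside busy rounds. Taking expectations shows that there are $O(\log T)$ busy rounds on average, so $\mathbb E\,\Xi_T^2=O(\log T)$. Therefore $|N(T)|/\log T$ is uniformly integrable, and so is $R(T)/\log T$. ∎
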